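# Coded Exchange with $n^{1/2+o(1)}$ Interneurons Removes Loops of Any Fixed Length between Paired Forward and Feedback Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolen-Pollack algorithm learns without weight transport, but each forward neuron must exchange signals with its feedback partner through a loop of length two. Activation Sharing removes this loop by approximating the weight update. We ask how long the loops can be made when the exchange stays exact and each neuron emits one signal per training step. One interneuron per layer removes every bidirectional connection. Our main result is that, for every fixed $k\ge4$, removing all loops of length at most $k$ from the exchange circuit of $n$ neuron pairs takes $n^{1/2+o(1)}$ interneurons, and that this exponent is optimal. The construction rests on new $n\times n$ matrices with unit diagonal, rank $n^{1/2+o(1)}$ and any fixed directed girth. Translation-invariant wiring has the optimal exponent $1-1/\lfloor k/2\rfloor$, which is larger for $k\ge6$. For whole fully connected networks, we show that the square-root saving survives at layers wider than all nearby layers, while the remaining layers have linear total cost.

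## 1 Introduction

Backpropagation (BP) [1] sends errors through the same weights that carry activations forward. A brain with separate forward and feedback neurons has no known way to copy these weights, which is the *weight transport problem* [2].

The Kolen-Pollack (KP) algorithm [3, 4] avoids copying by applying the same update in both paths. For this purpose, a forward neuron sends its activation to a feedback partner and receives the partner's error. Woo et al. [5] pointed out that such bidirectional connections are a strong anatomical assumption, and that loops through several neurons are better supported. Their algorithm, Activation Sharing with Asymmetric Paths (ASAP), breaks the two-neuron loop by using the activation of a lower layer. This changes the update, and they report 52.25% accuracy against 59.45% for KP with ResNet-34 on Tiny ImageNet.

Two questions follow. Must the update change? How long can the loops be made? Passing every signal through its own chain of relays gives long loops and exact updates, but adds a number of neurons proportional to the width $n$.

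In this paper, we determine the exponent of the cheapest exact solution, in a model where each neuron emits one real signal per step. The method, which we call *coded exchange*, sends a few mixtures of activations along long routes and unmixes them with direct synapses from non-partner neurons. One interneuron removes all bidirectional connections of a layer. Removing loops of length four from its exchange circuit needs $\Omega(\sqrt n)$ interneurons. Beyond this point the exponent never rises again: $n^{1/2+o(1)}$ interneurons suffice for every fixed loop length (Theorem 1). We also find the optimal cost under translation-invariant wiring (Theorem 2), and for fully connected networks when loops through several layers are counted (Theorem 3).

## 2 Related works

### 2.1 Kolen-Pollack learning and bidirectional connections

With forward weights $\boldsymbol W$ and feedback weights $\boldsymbol B$, KP computes

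$$\boldsymbol h_{l+1}=\phi(\boldsymbol W_{l+1}\boldsymbol h_l),\qquad \boldsymbol\delta_l=\phi'(\boldsymbol h_l)\odot\boldsymbol B_{l+1}^T\boldsymbol\delta_{l+1},\tag{1}$$

where the derivative is written as a function of the activation, as in [5]. The updates are

$$\Delta\boldsymbol W_{l+1}=-\eta\boldsymbol\delta_{l+1}\boldsymbol h_l^T-\lambda\boldsymbol W_{l+1},\qquad \Delta\boldsymbol B_{l+1}=-\eta\boldsymbol\delta_{l+1}\boldsymbol h_l^T-\lambda\boldsymbol B_{l+1}.\tag{2}$$

For $0<\lambda<1$, the difference $\boldsymbol W-\boldsymbol B$ shrinks by the factor $1-\lambda$ at each step. Once it is zero, KP is BP with weight decay. Both equations are local if every forward neuron knows its partner's error and every feedback neuron knows its partner's activation.

### 2.2 Training with approximate signals

Feedback Alignment [6] fixes $\boldsymbol B$ at random. Product Feedback Alignment [7] approximates BP with an additional population of neurons. ASAP [5] replaces $\boldsymbol h_l$ in equation (2) by a shared activation. We instead keep equations (1) and (2) and change only the wiring.

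### 2.3 Low-rank matrices without short cycles

The digraph of a square matrix $M$ has an edge $(x,y)$ whenever $x\ne y$ and $M(x,y)\ne0$. Let $\rho_g(n)$ be the least rank of a real $n\times n$ matrix with unit diagonal whose digraph has no directed cycle of length at most $g$. Rank problems of this kind come from Shannon capacity [8] and index coding [9, 10].

The all-ones matrix gives $\rho_1(n)=1$. For $g=2$ these are *fooling-set matrices*. Dietzfelbinger et al. [11] proved $\rho_2(n)\ge\sqrt n$. Friesen et al. [12] matched this up to a constant factor, and Shigeta and Amano [13] reached $n^{1/2+o(1)}$ with 0/1 entries.

For longer cycles, Gadouleau and Riis [14] obtained sublinear rank from strong products of cycles, with exponent $\log g/\log(g+1)$. In all earlier constructions that we know, the exponent tends to 1 as $g$ grows. Theorem 1 lowers it to $1/2$ for every fixed $g$.

## 3 Coded exchange to remove short loops without approximation

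### 3.1 Exchange circuits

Consider one layer. Forward neurons $f_1,\dots,f_n$ emit $h_1,\dots,h_n$, and feedback neurons $b_1,\dots,b_n$ emit $\delta_1,\dots,\delta_n$. An *exchange circuit* is a directed graph of fixed synapses on these neurons and $m$ interneurons, with three properties.

1. Each interneuron emits one real number, a fixed differentiable function of its inputs. The interneurons form no cycle among themselves.
2. Each $f_i$ and $b_i$ has a dendritic compartment, as in [15], which evaluates a fixed differentiable function of its inputs in the graph. This value is not emitted as a second signal.
3. For all $(\boldsymbol h,\boldsymbol\delta)$ in some nonempty open set, the compartment of $b_i$ evaluates to $h_i$ and that of $f_i$ evaluates to $\delta_i$.

A synapse between a forward neuron and a feedback neuron is called *direct*. Let $m_k(n)$ be the least number of interneurons in an exchange circuit with no directed cycle of length at most $k$. Throughout, $k\ge2$ and $g=\lfloor k/2\rfloor$.

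The lower bounds below allow nonlinear circuits. The constructions are linear and satisfy property 3 for all inputs. They therefore reproduce equations (1) and (2) exactly, including the factor $\phi'(\boldsymbol h_l)$.

### 3.2 Removing bidirectional connections: one interneuron

Let one interneuron emit $z=\sum_jh_j$. Feedback neuron $b_i$ listens to this interneuron and to every forward neuron except its partner, and evaluates

$$z-\sum_{j\ne i}h_j=h_i.\tag{3}$$

It sends $\delta_i$ directly to $f_i$. No two neurons are connected in both directions. Equation (3) is the clique code of index coding [9], and it extends to any low-rank matrix.

**Lemma 1.** *We have $\frac12\rho_g(n)\le m_k(n)\le(k-1)\rho_g(n)$.*

The proof is in Appendix A. In particular, $m_2(n)=1$ and $m_3(n)\le2$. Exact exchange without bidirectional connections is impossible with only the neurons of KP, and becomes possible with one more.

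### 3.3 How many interneurons remove longer loops?

The circuit in equation (3) has many loops $f_i\to b_j\to f_j\to b_i\to f_i$, which avoid the interneuron. Removing these is costly, but longer loops do not raise the exponent further.

**Theorem 1.** *For every fixed $g\ge2$, $\sqrt n\le\rho_g(n)\le n^{1/2+o(1)}$ as $n\to\infty$. Consequently, for every fixed $k\ge4$,*

$$\tfrac12\sqrt n\le m_k(n)\le n^{1/2+o(1)}.$$

The lower bound on $\rho_g$ is that of [11]. The new part is the upper bound for $g\ge3$, proved in Appendix B.

The proof works with many matrices on the same vertex set, each regarded as a color. We begin with a family in which every short closed walk repeats a color. We then label the edges so that any closed walk repeating a label is at least twice as long as the girth. Finally, a low-rank correction to a Kronecker power ties colors to labels. A repeated color now forces a repeated label, so the girth doubles at an arbitrarily small cost in the exponent. The new family again forces repeated colors, and the step can be iterated.

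## 4 Biological implementation of coded exchange

### 4.1 Learning with translation-invariant wiring

A topographic wiring rule depends only on relative position. We call a circuit *translation-invariant on a set $\Gamma$ of pairs* if $\Gamma$ has an abelian group structure and there are sets $S_1,S_2\subseteq\Gamma$ such that, for $x,y\in\Gamma$,

$$f_x\to b_y\iff y-x\in S_1,\qquad b_x\to f_y\iff y-x\in S_2.$$

Weights and interneurons are unrestricted.

**Theorem 2.** *Suppose an exchange circuit has no cycle of length at most $k$ and is translation-invariant on $\Gamma$. Then it has at least $\frac12|\Gamma|^{1-1/g}$ interneurons. Conversely, for every $n$ there is such a circuit with at most $g^2(g+3)n^{1-1/g}$ interneurons and $|\Gamma|=\lfloor n^{1/g}\rfloor^g$.*

The proof is in Appendix C. For $k\ge6$, translation invariance thus costs a polynomial factor (Table 1).

Table 1: Optimal number of interneurons in one exchange circuit, for fixed $k$. In the last column, $n$ is a perfect $g$-th power.

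| Forbidden loop lengths | Arbitrary wiring | Translation-invariant wiring |
|---|---|---|
| 2 | 1 | 1 |
| up to 3 | at most 2 | at most 2 |
| up to 4 or 5 | $\Theta(n^{1/2})$ | $\Theta(n^{1/2})$ |
| up to $k\ge6$ | $n^{1/2+o(1)}$ | $\Theta(n^{1-1/g})$ |

### 4.2 Removing loops through several layers

A loop can also climb the forward path and descend the feedback path. Consider fully connected layers of widths $n_1,\dots,n_L$, not counting the input. Each layer has its own exchange circuit. Consecutive layers are joined by all forward synapses and all feedback synapses. Call layer $l$ a *peak* if $n_l>n_{l'}$ whenever $0<|l-l'|<g$, and put

$$T=\sum_{l\text{ a peak}}\rho_g(n_l)+\sum_{l\text{ not a peak}}n_l.$$

**Theorem 3.** *The least total number of interneurons for which this network has no cycle of length at most $k$ lies between $T/(2g+1)$ and $2(k-1)T$.*

The proof is in Appendix D. For $k\le3$, every layer is a peak. For fixed $k\ge4$, a network with $n$ hidden neurons and a bounded number of outputs needs $n^{1/2+o(1)}$ interneurons in total. A deep network of constant width has no peaks for $k\ge4$, and plain relays are then optimal up to a factor depending on $k$.

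## 5 Discussion

Approximate activations are not needed to remove bidirectional connections. Within an exchange circuit, loops of any fixed length can also be removed with a vanishing fraction of added neurons, and the optimal exponent is $1/2$ from length four onward.

These are asymptotic results about wiring, and we report no experiments. The $o(1)$ term in Theorem 1 decays very slowly. The circuits rely on precise cancellation between synapses of both signs, and they retain the pairing of forward and feedback neurons. The lower bounds concern exact exchange with one signal per neuron per step. They do not apply to approximate rules such as ASAP, or to neurons that emit several signals in turn. The exact order of $m_k(n)$ for $k\ge6$ and the effect of noise remain open.

## References

[1] D. Rumelhart, G. Hinton, R. Williams. Learning representations by back-propagating errors. *Nature*, 1986.

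[2] S. Grossberg. Competitive learning: From interactive activation to adaptive resonance. *Cognitive Science*, 1987.

[3] J. Kolen, J. Pollack. Backpropagation without weight transport. *ICNN*, 1994.

[4] M. Akrout, C. Wilson, P. Humphreys, T. Lillicrap, D. Tweed. Deep learning without weight transport. *NeurIPS*, 2019.

[5] S. Woo, J. Park, J. Hong, D. Jeon. Activation sharing with asymmetric paths solves weight transport problem without bidirectional connection. *NeurIPS*, 2021.

[6] T. Lillicrap, D. Cownden, D. Tweed, C. Akerman. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 2016.

[7] L. Ji-An, M. Benna. Deep learning without weight symmetry. arXiv preprint, 2024.

[8] W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 1979.

[9] Y. Birk, T. Kol. Informed-source coding-on-demand (ISCOD) over broadcast channels. *INFOCOM*, 1998.

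[10] Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol. Index coding with side information. *IEEE Trans. Inf. Theory*, 2011.

[11] M. Dietzfelbinger, J. Hromkovič, G. Schnitger. A comparison of two lower-bound methods for communication complexity. *Theoret. Comput. Sci.*, 1996.

[12] M. Friesen, A. Hamed, T. Lee, D. O. Theis. Fooling-sets and rank. *European J. Combin.*, 2015.

[13] M. Shigeta, K. Amano. Ordered biclique partitions and communication complexity problems. *Discrete Appl. Math.*, 2015.

[14] M. Gadouleau, S. Riis. Graph-theoretical constructions for graph entropy and network coding based communications. *IEEE Trans. Inf. Theory*, 2011.

[15] J. Guerguiev, T. Lillicrap, B. Richards. Towards deep learning with segregated dendrites. *eLife*, 2017.

[16] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[17] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely)*, 1978.

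[18] X. Wei, X. Zhang, G. Ge. Separating hash families with large universe. *J. Combin. Theory Ser. A*, 2025.

[19] D. Conlon, J. Fox, C. Lee, B. Sudakov. The Erdős–Gyárfás problem on generalized Ramsey numbers. *Proc. London Math. Soc.*, 2015.

## Appendices

## A Proof of Lemma 1

**From a matrix to a circuit.** Let $M$ attain $r=\rho_g(n)$, and write $M=UV$ with inner dimension $r$. Use $r$ chains of $k-1$ interneurons. The first interneuron of chain $a$ computes $(V\boldsymbol h)_a$, and the others copy it. Feedback neuron $b_i$ reads the ends of the chains and evaluates

$$\sum_aU_{ia}(V\boldsymbol h)_a-\sum_{j\ne i}M_{ij}h_j=h_i.$$

This uses the direct synapse $f_j\to b_i$ only when $j\ne i$ and $M_{ij}\ne0$. Add the synapses $b_i\to f_i$.

A cycle through an interneuron contains a whole chain, a forward neuron and a feedback neuron, so its length is at least $k+1$. Any other cycle has even length $2t$ and gives a cycle of length $t$ in the digraph of $M^T$. Hence $2t\ge2g+2>k$.

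**From a circuit to a matrix.** Take a circuit with $m$ interneurons and no cycle of length at most $k$, and fix a point of the open set in property 3. Let $P_{ij}$ be the partial derivative of the compartment of $b_i$ with respect to its direct input from $f_j$, or zero if there is no such input. Define $Q_{ij}$ likewise for $f_i$ and $b_j$.

Differentiating property 3 with respect to $\boldsymbol h$ gives $I=P+R\,\partial\boldsymbol z/\partial\boldsymbol h$. Here $\boldsymbol z\in\mathbb R^m$ is the output of the interneurons, and $R$ contains the derivatives of the compartments with respect to $\boldsymbol z$. The same argument applies to $\boldsymbol\delta$, so

$$\operatorname{rank}(I-P)\le m,\qquad\operatorname{rank}(I-Q)\le m.\tag{4}$$

Thus $M=I-QP=(I-Q)+Q(I-P)$ has rank at most $2m$. A nonzero entry $(QP)_{ij}$ requires a path of length two from $f_j$ to $f_i$. Therefore $M$ has unit diagonal. A cycle of length $t\le g$ in its digraph would give a closed walk of length $2t\le k$ in the circuit, and hence a forbidden cycle. So $\rho_g(n)\le2m$. $\square$

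## B Mathematical proof that the rank exponent is one half

Fix $g\ge2$. A *family* on a finite set $X$ is a list of matrices $M_c$ indexed by $X\times X$, all with unit diagonal. The edges of $M_c$ have *color* $c$.

A *closed walk* is a nonempty cyclic sequence of edges, each with a chosen color and each ending where the next begins. Its length is at least two. It is *rainbow* if the chosen colors are distinct. A family is *$\gamma$-good* if it has no rainbow closed walk of length at most $g$ and no closed walk of length less than $\gamma$. Its *exponent* is $\max_c\log(\operatorname{rank}M_c)/\log|X|$.

We prove the following statement by doubling $\gamma$.

> $\mathcal S(\gamma)$: For every number of colors $C$ and every $\varepsilon>0$, there are $\gamma$-good families with $C$ colors and exponent at most $\frac12+\varepsilon$ on arbitrarily large sets.

For a closed walk on a product set, its *projection* to a coordinate consists of the steps that change that coordinate, in their original order. If nonempty, the projection again returns to its starting point.

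### B.1 Forcing a repeated color

The first lemma follows the approach of Behrend [16] and Ruzsa and Szemerédi [17]. Wei et al. [18] excluded rainbow cycles of all lengths at this density in their work on hash families. We give a self-contained proof using polynomials.

**Lemma 2.** *$\mathcal S(2)$ holds.*

*Proof.* Let $\mathcal P$ be the set of polynomials in $z_1,\dots,z_C$ with degree less than $D$ in each variable and coefficients in $\{0,\dots,H-1\}$. Then $|\mathcal P|=H^{D^C}$. For each permutation $\sigma$ of $\{1,\dots,C\}$ and each color $c$, define

$$Z_\sigma=\{z\in\mathbb Z^C:(\sigma(a)-1)D<z_a\le\sigma(a)D\text{ for all }a\},\qquad q_{\sigma,c}(u)=\sum_{z\in Z_\sigma}z_c\,u(z)^2.$$

Each $q_{\sigma,c}$ takes at most $\kappa H^2$ values on $\mathcal P$, where $\kappa$ depends only on $C$ and $D$. Hence all $C\cdot C!$ of these functions are constant on some $\mathcal U\subseteq\mathcal P$ with

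$$|\mathcal U|\ge H^{D^C}(\kappa H^2)^{-C\cdot C!}.$$

On $X=\mathcal P\times\mathcal U$, let $M_c((v,u),(v',u'))$ be 1 if $v+z_cu=v'+z_cu'$ as polynomials, and 0 otherwise. The diagonal is 1. The rank is at most the number of possible polynomials $v+z_cu$, which is at most $(2H)^{(D+1)^C}$. For large fixed $D$, the limit superior of the exponent as $H\to\infty$ is therefore at most

$$\frac{(D+1)^C}{2D^C-2C\cdot C!}.$$

This tends to $\frac12$ as $D\to\infty$.

Suppose $(v_1,u_1),\dots,(v_t,u_t)$ is a closed walk whose steps have distinct colors $c_1,\dots,c_t$. Then $v_{p+1}-v_p=z_{c_p}(u_p-u_{p+1})$, with indices taken cyclically. Summing over $p$ gives the polynomial identity

$$\sum_{p=2}^t\alpha_p(u_p-u_1)=0,\qquad\alpha_p=z_{c_p}-z_{c_{p-1}}.\tag{5}$$

Since $(u_p-u_1)^2=u_p^2-u_1^2-2u_1(u_p-u_1)$, equation (5) implies

$$\sum_{p=2}^t\alpha_p(u_p-u_1)^2=\sum_{p=2}^t\alpha_p(u_p^2-u_1^2).\tag{6}$$

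Choose $\sigma$ with $\sigma(c_1)<\dots<\sigma(c_t)$, so that every $\alpha_p$ is positive on $Z_\sigma$. Sum equation (6) over $Z_\sigma$. The right side becomes zero because every $q_{\sigma,c}$ is constant on $\mathcal U$. Thus each $u_p-u_1$ vanishes on $Z_\sigma$.

This grid has $D$ values in each coordinate, so $u_p=u_1$ as polynomials. Then all $v_p$ are equal too. This contradicts the fact that edges join distinct vertices. $\square$

### B.2 Making colors more numerous than labels

**Lemma 3.** *Assume $\mathcal S(\gamma)$. For every $\varepsilon>0$ and integer $K\ge1$, there are $\gamma$-good families of exponent at most $\frac12+\varepsilon$ on arbitrarily large sets $Y$, with a labeling of the edges by $\Lambda$ labels, such that:*

1. *there are at least $K\Lambda$ colors, and $K\Lambda+1\le|Y|$;*
2. *every closed walk in which two steps have the same label has length at least $2\gamma$.*

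*Proof.* Choose $0<\beta<\frac14$ with $(\frac12+\beta)/(1-2\beta)\le\frac12+\varepsilon$. Take a $\gamma$-good family $(M_c)$ on a set $X$, with $C_0\ge4^{g^2/\beta}$ colors, exponent at most $\frac12+\beta$, and $|X|\ge2^{1/\beta}$. Let $s$ be large.

Let $Y\subseteq X^s$ be a maximal set whose members differ pairwise in more than $\beta s$ coordinates. A Hamming ball of radius $\beta s$ has at most $2^s|X|^{\beta s}\le|X|^{2\beta s}$ points. By maximality, $|Y|\ge|X|^{(1-2\beta)s}$.

Let $\mathcal C\subseteq\{1,\dots,C_0\}^s$ be a maximal set whose members agree pairwise in at most $\beta s/g^2$ coordinates. At most $2^sC_0^{s-\beta s/g^2}\le2^{-s}C_0^s$ words agree with a given word in more coordinates than this. Hence $|\mathcal C|\ge2^s$.

For $w\in\mathcal C$, let $M_w$ be the restriction of $M_{w_1}\otimes\dots\otimes M_{w_s}$ to $Y\times Y$. It has unit diagonal, and

$$\operatorname{rank}M_w\le|X|^{(1/2+\beta)s}\le|Y|^{1/2+\varepsilon}.$$

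Every closed walk in this family has a nonempty projection, which is a closed walk in the original family. Its length is therefore at least $\gamma$.

Suppose a closed walk of length at most $g$ is rainbow. Its first step changes more than $\beta s$ coordinates. At most $\binom g2\beta s/g^2<\beta s$ coordinates have two of its color words agreeing. So some changed coordinate has all colors distinct, and the projection to it is a rainbow closed walk on $X$. This is impossible, and the new family is $\gamma$-good.

Label an edge $(y,y')$ by $(i,y_i,y_i')$, where $i$ is the first coordinate in which $y$ and $y'$ differ. We can take $\Lambda=s|X|^2$. This is linear in $s$, while $|\mathcal C|$ and $|Y|$ are exponential, so condition 1 holds for large $s$.

Finally, suppose two steps have the label $(i,a,b)$. The projection to coordinate $i$ traverses the edge $(a,b)$ twice. Cutting it just before these two traversals gives two closed walks on $X$, each of length at least $\gamma$. This proves condition 2. $\square$

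### B.3 Doubling the girth

The next proof examines the first block in which a walk moves, a device also used in generalized Ramsey colorings [19].

**Lemma 4.** *$\mathcal S(\gamma)$ implies $\mathcal S(\min\{2\gamma,g+1\})$.*

*Proof.* Given $C$ and $\varepsilon$, choose an integer $d\ge4/\varepsilon$. Apply Lemma 3 with $\varepsilon/2$ and $K=Cd$, and let $r\le|Y|^{1/2+\varepsilon/2}$ bound the ranks in the resulting family.

By condition 1, we can assign a different color of this family to each triple $\tau=(c,j,\ell)$, where $1\le c\le C$, $1\le j\le d$ and $\ell$ is a label. Denote its matrix by $M_{c,j,\ell}$.

Let $M$ be any member of the family. Write $M-I=\sum_\ell E_\ell$, where $E_\ell$ keeps the entries of $M$ on edges with label $\ell$. On $Y^d$, whose coordinates we call *blocks*, define

$$N_c=M^{\otimes d}-\sum_{j=1}^d\sum_\ell M_{c,j,\ell}^{\otimes(j-1)}\otimes E_\ell\otimes M^{\otimes(d-j)}.\tag{7}$$

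A zeroth Kronecker power is the scalar 1. By condition 1,

$$\operatorname{rank}N_c\le r^d+d\Lambda|Y|r^{d-1}\le|Y|^2r^d.$$

So the exponent is at most $\frac12+\frac\varepsilon2+\frac2d\le\frac12+\varepsilon$.

Substituting the telescoping identity

$$M^{\otimes d}=I^{\otimes d}+\sum_{j=1}^dI^{\otimes(j-1)}\otimes(M-I)\otimes M^{\otimes(d-j)}$$

into equation (7) gives

$$N_c=I^{\otimes d}+\sum_{j=1}^d\sum_\ell\Big(I^{\otimes(j-1)}-M_{c,j,\ell}^{\otimes(j-1)}\Big)\otimes E_\ell\otimes M^{\otimes(d-j)}.\tag{8}$$

The factor in parentheses has zero diagonal, and it is zero when $j=1$. Thus $N_c$ has unit diagonal. Every edge of $N_c$ is a nonzero entry of some term $\tau=(c,j,\ell)$ of the sum in equation (8). Such an edge has three properties.

- (a) It changes at least one block before $j$. Every block before $j$ that it changes moves along an edge of color $\tau$.
- (b) Block $j$ moves along an edge of $M$ with label $\ell$.
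- (c) Every block after $j$ stays fixed or moves along an edge of $M$.

In particular, every nonempty projection of a closed walk to a block is a closed walk in the family on $Y$.

Take a closed walk of length $t\le g$ in the family $(N_c)$. For step $p$, with chosen color $c_p$, choose a term $\tau_p=(c_p,j_p,\ell_p)$ as above. Let $i$ be the first block changed by any step. By (a), $i<j_p$ for every $p$. The projection to block $i$ is therefore a closed walk in which step $p$, if present, has color $\tau_p$. It cannot be rainbow, so $\tau_p=\tau_q$ for some $p\ne q$.

This has two consequences. First, $c_p=c_q$, so the original walk is not rainbow. Second, by (b), the projection to block $j_p=j_q$ has two steps with the label $\ell_p=\ell_q$. Condition 2 then gives $t\ge2\gamma$. Hence $(N_c)$ is $\min\{2\gamma,g+1\}$-good. $\square$

### B.4 Proof of Theorem 1

Lemma 2 and finitely many applications of Lemma 4 give $\mathcal S(g+1)$. For each $\varepsilon>0$ we therefore have a matrix $M$ of size $n_0\ge2$, with unit diagonal, rank $r_0\le n_0^{1/2+\varepsilon}$ and no cycle of length at most $g$.

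Kronecker powers of $M$ have no such cycle either, since a cycle would have a nonempty projection. The same holds for their principal submatrices. Thus, for every $n$,

$$\rho_g(n)\le r_0^{\lceil\log n/\log n_0\rceil}\le r_0\,n^{1/2+\varepsilon}.$$

Since $\varepsilon$ is arbitrary, $\rho_g(n)\le n^{1/2+o(1)}$.

For the lower bound [11], a matrix with unit diagonal and no cycle of length two satisfies $M\odot M^T=I$. The entrywise product is a submatrix of $M\otimes M^T$, so $n\le(\operatorname{rank}M)^2$. Lemma 1 transfers both bounds to $m_k(n)$. $\square$

## C Proof of Theorem 2

**Lower bound.** Restrict the matrices $P$ and $Q$ of Appendix A to $\Gamma\times\Gamma$. Equation (4) still holds, so $M=I-QP$ has rank at most $2m$.

Put $S=S_1+S_2$. No sum of $t$ elements of $S$ is zero for $1\le t\le g$, since this would give a closed walk of length $2t$ in the circuit. Hence $M$ has unit diagonal. Also, an off-diagonal entry $M(y,x)$ is nonzero only if $y-x\in S$.

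As in Haemers' bound [8], we look for an identity submatrix in a Kronecker power. Restrict $M^{\otimes g}$ to the tuples with $x_1+\dots+x_g=0$. A nonzero entry between distinct tuples $y$ and $x$ would make the nonzero differences $y_i-x_i$ elements of $S$ with sum zero. The restriction is therefore an identity matrix, and $|\Gamma|^{g-1}\le(2m)^g$.

**Upper bound.** Let $N=\lfloor n^{1/g}\rfloor$ and

$$\Gamma=\{a\in(\mathbb Z/N\mathbb Z)^{g+1}:a_0+\dots+a_g=0\},$$

so that $|\Gamma|=N^g$. Let $\bar a_i\in\{1,\dots,N\}$ represent $a_i$, and put $s(a)=\frac1N\sum_i\bar a_i$. Then $s(a)\in\{1,\dots,g+1\}$, with $s(a)=g+1$ exactly when $a=0$. Moreover, $s(a+b)\le s(a)+s(b)$. Consequently, no nonempty sum of at most $g$ elements of $S=\{a:s(a)=1\}$ is zero.

Define

$$M(y,x)=p(s(y-x)),\qquad p(s)=\frac1{(g-1)!}\prod_{i=2}^g(s-i).$$

This entry is 1 when $y=x$, is $(-1)^{g-1}$ when $y-x\in S$, and is zero otherwise. So $M$ has unit diagonal and no cycle of length at most $g$.

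The function $p(s(a))$ is a polynomial of degree $g-1$ in the $g+1$ numbers $\bar a_i$. Each monomial omits two coordinates $i<j$, and is unchanged when $e_i-e_j$ is added to $a$. Grouping the monomials by such a pair writes $M$ as a sum of $\binom{g+1}2$ matrices. In each of them, column $x$ depends only on the coset of $x$ modulo $\langle e_i-e_j\rangle$. There are $N^{g-1}$ cosets, so

$$\operatorname{rank}M\le\binom{g+1}2N^{g-1}.$$

Append an identity block for the remaining $n-N^g\le gn^{1-1/g}$ pairs, and apply the construction of Appendix A. The circuit is translation-invariant on $\Gamma$, with $S_1=S$ and $S_2=\{0\}$. Since $k-1\le2g$, the number of interneurons is at most

$$2g\Big(\tbinom{g+1}2+g\Big)n^{1-1/g}=g^2(g+3)n^{1-1/g}.\qquad\square$$

## D Proof of Theorem 3

**Upper bound.** At each peak, use the circuit of Appendix A. At every other layer, relay each activation and each error through its own chain of $k-1$ interneurons, with no direct synapses. This uses at most $2(k-1)T$ interneurons.

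Cycles through an interneuron, and cycles within one layer, have length greater than $k$ as in Appendix A. Any other cycle uses a direct synapse in both its highest layer and its lowest layer, so these two layers are peaks. Distinct peaks are at least $g$ layers apart. The cycle therefore has length at least $2g+2>k$.

**Lower bound.** Let $m$ be the total number of interneurons. By Lemma 1,

$$\sum_{l\text{ a peak}}\rho_g(n_l)\le2m.$$

If $l$ is not a peak, choose $l'$ with $0<|l-l'|<g$ and $n_{l'}\ge n_l$. Suppose the higher of these two layers has a direct forward-to-feedback synapse and the lower has a direct feedback-to-forward synapse. Full connectivity then gives a cycle of length $2|l-l'|+2\le k$, which is forbidden.

So $P=0$ in the higher layer or $Q=0$ in the lower one. By equation (4), that layer has at least as many interneurons as its width, and hence at least $n_l$. Charge $n_l$ to it. Each layer is charged by at most $2g-1$ values of $l$, so

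$$\sum_{l\text{ not a peak}}n_l\le(2g-1)m.$$

Adding the two inequalities gives $T\le(2g+1)m$. $\square$
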